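\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,natbib,fullpage,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calG}{\mathcal G}
\newcommand{\calL}{\mathcal L}
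\newcommand{\calN}{\mathcal N}
\newcommand{\calE}{\mathcal E}
\newcommand{\rmax}{\rho_{\max}}

\begin{document}

\begin{center}
{\Large\bf Optimality of Mixed $L_q$-Norm Rank Tests among Fixed-Order U-Statistics for High-Dimensional Latent Gaussian Dependence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Power sums of rank correlations are used to make high-dimensional tests of mutual independence adaptive to sparsity. We compare such tests, one alternative at a time, with all U-statistics of fixed order. The competing kernel may be any function of all $p$ variables and may depend on the alternative; only the labels and signs of the variables are hidden from it. We consider Gaussian copulas whose correlation matrix has smallest eigenvalue bounded away from zero, with $\log p=o(n^{1/4})$. For even $q$ and correlations at most $n^{-1/4}$, we prove that some U-statistic of order $q$ separates the alternative from independence, in the mean--variance sense, if and only if one of three rescaled norms of the correlations diverges. These are the $L_2$ norm, the $L_q$ norm and a mixed $L_{q,2}$ norm. In the same model, without the bound on the correlations, a single distribution-free test based on Kendall's $\tau$ is consistent whenever a U-statistic of any fixed order separates. No logarithmic factor is lost. The mixed norm is necessary: against a hub alternative with $p^{1/2+\eta}\le n=o(p)$, the new test is consistent, while the $L_{2,4,6,\infty}$ procedure of Zhao, Wang and Feng has trivial power.
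\end{abstract}

\noindent{\bf Keywords:} adaptive testing; finite-$L_q$ tests; high-dimensional independence; mixed norms; permutation mixtures; U-statistics.

\medskip
\noindent{\bf MSC2020 subject classifications:} Primary 62G10, 62G20; secondary 62H15, 62H20.

\section{Introduction}

Let $\bm X_1,\ldots,\bm X_n$ be a random sample from the law of $\bm X=(X_1,\ldots,X_p)^\top$, whose margins are continuous and unknown. The hypothesis to be tested is
\begin{equation}\label{eq:H0}
H_0:\ \hbox{the law of $\bm X$ is the product of its $p$ margins},
\end{equation}
and $p$ may be much larger than $n$. The pattern of dependence under the alternative is not known in advance. One therefore wants a short list of statistics that, taken together, miss as little as possible.

The classical list has two entries. Sums of squared correlations were studied by \citet{Schott2005} and, for ranks, by \citet{LeungDrton2018}. Maxima were studied by \citet{Jiang2004} and, for ranks, by \citet{HanChenLiu2017} and \citet{DrtonHanShi2020}. \citet{WangLiuFengMa2024} combined the two. \citet{HeEtAl2021} and \citet{ZhangWangShao2025} enlarged the list with U-statistics that estimate $L_q$ norms. \citet{ZhaoWangFeng2026} treated $L_q$ power sums for three classes of rank correlations, established their asymptotic independence from the maximum under \eqref{eq:H0}, and recommended an $L_{2,4,6,\infty}$ combination on the evidence of simulated power. \citet{Shi2026} placed that independence result in a general framework.

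Optimality theory for these tests mostly concerns a prescribed family of alternatives. The sum is minimax for Frobenius separation \citep{CaiMa2013} and has local optimality properties for dense alternatives \citep{HansenPlobergerTong2026}. The maximum is rate optimal for entrywise separation \citep{HanChenLiu2017}. In the Gaussian sequence model, \citet{KockPreinerstorfer2023} compare norm-based tests alternative by alternative and construct one test that dominates them all in consistency. None of these results says whether a statistic of a different form would detect much more, and so none says when the list may be closed.

The closest answers that we know concern random graphs. \citet{YuZadikZhang2024} proved that signed star counts are optimal among constant-degree polynomials for detecting any subgraph planted in a dense random graph. \citet{ElimelechHuleihel2025} treated logarithmic degree, and \citet{BangachevBresler2025} treated several families of block models. We borrow their form of question, and the Hermite calculations of the low-degree method \citep{KuniskyWeinBandeira2022}. Our competitors, however, are not restricted to polynomials or to efficiently computable functions. In the terminology of \citet{BrennanEtAl2021}, they have unbounded degree in each observation. Those authors use a noise operator to remove high degrees, given a second-moment bound on the likelihood ratio. In the present problem that moment is infinite as soon as the correlation matrix has an eigenvalue of at least two.

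This paper closes the list, as far as U-statistics of fixed order and latent Gaussian alternatives are concerned. Assume that the smallest eigenvalue of the latent correlation matrix is bounded below and that $\log p=o(n^{1/4})$. No sparsity and no bound on the largest eigenvalue are imposed. There are three contributions. First, for correlations at most $n^{-1/4}$, we determine exactly when a U-statistic of even order $q$ can separate an alternative from the null, uniformly over the labels and signs of the variables (Theorem \ref{thm:order}). The criterion involves three norms, one of which is $L_q$. This gives the finite-$L_q$ statistic an optimality property: for alternatives such as a small correlated block, no kernel of order $q$ improves on its rate. Second, we construct one rank test that is consistent whenever any such statistic separates, for Gaussian copulas and some non-monotone transformations of them (Theorem \ref{thm:complete}). Third, we exhibit an alternative for which the existing list needs almost $\sqrt p$ times more observations than the new one (Proposition \ref{prop:hub}).

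The main step is a reduction from arbitrary kernels to polynomial ones. After conditioning on a less noisy version of the data, the alternative becomes a permutation mixture, whose second moment is a permanent. We bound this permanent with an inequality of \citet{HanNilesWeed2024}, after controlling its ingredients under dependence. Noise and symmetry are also used by \citet{HsiehEtAl2026} to draw rigorous conclusions from low-degree bounds. The three norms then come from an iterated H\"older inequality. They parallel the terms in the moment inequalities of \citet{GineLatalaZinn2000}.

Section \ref{sec:method} contains the statistics, the assumptions, the theorems and some examples. Section \ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\paragraph{Notation.} We write $[p]=\{1,\ldots,p\}$, $(p)_v=p(p-1)\cdots(p-v+1)$ and $\mathbb N_0=\{0,1,\ldots\}$. The Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. A data matrix has observations as rows and variables as columns. The subscript $0$ refers to \eqref{eq:H0}. Limits are taken as $n\to\infty$, and $p\ge2$, the alternative and all kernels may depend on $n$. Constants $c,C$ may change from line to line and do not depend on $n$ or $p$.

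\section{Methodology and main theory}\label{sec:method}

\subsection{Mixed norms and rank statistics}

For a $p\times p$ matrix $M$ and $2\le b\le a\le\infty$, define
\begin{equation}\label{eq:norm}
\|M\|_{a,b}=\Bigg[\frac1{\sqrt p}\sum_{s=1}^p\Bigg(\frac1{\sqrt p}\sum_{t=1}^p|M_{st}|^b\Bigg)^{a/b}\Bigg]^{1/a},
\end{equation}
where an infinite exponent stands for a maximum. Thus $\|M\|_{q,q}^q=p^{-1}\sum_{s,t}|M_{st}|^q$ is the usual power sum, while $\|M\|_{q,2}$ is an $L_q$ norm of the Euclidean lengths of the rows.

Let $\tau_{st}=\E\sgn\{(X_{1s}-X_{2s})(X_{1t}-X_{2t})\}$ for $s\ne t$, and let $\widehat\tau_{st}$ be Kendall's sample coefficient. For even $q\le n/2$, take $q$ disjoint groups of $\ell=\lfloor n/q\rfloor$ observations, and let $\widehat\tau^{(j)}_{st}$ be the coefficient computed in group $j$. All diagonal entries are set to zero. For $b\in\{2,q\}$, put
\begin{equation}\label{eq:S}
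S_{q,b}=\frac1{\sqrt p}\sum_{s=1}^p\ \prod_{k=1}^{q/b}\Bigg(\frac1{\sqrt p}\sum_{t=1}^p\ \prod_{j=(k-1)b+1}^{kb}\widehat\tau^{(j)}_{st}\Bigg),
\qquad
T_{q,b}=\frac{S_{q,b}}{\sqrt2\,\sigma_\ell^{\,q}},
\end{equation}
where $\sigma_\ell^2=2(2\ell+5)/\{9\ell(\ell-1)\}$ is the null variance of $\widehat\tau^{(j)}_{12}$. Since the groups are independent, $\E S_{q,b}=\|\tau\|_{q,b}^q$ under every distribution. The statistic $S_{q,q}$ is a split-sample form of the $L_q$ statistic of \citet{ZhangWangShao2025}. The additional ingredient is $S_{q,2}$ with $q\ge4$.

\subsection{Mathematical assumptions}

The alternatives have the form
\begin{equation}\label{eq:model}
X_s=f_s(Z_s),\quad s\in[p],\qquad \bm Z\sim N_p(0,\Sigma),
\end{equation}
where $\Sigma=(\rho_{st})$ is a correlation matrix, the $f_s$ are measurable, and each $X_s$ has a continuous distribution. Write $A=\Sigma-I$ and $\rmax=\max_{s\ne t}|\rho_{st}|$. For $2\le q\le\infty$, the signal strength is
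\begin{equation}\label{eq:theta}
\theta_q=\max\big\{\|A\|_{2,2},\ \|A\|_{q,2},\ \|A\|_{q,q}\big\}.
\end{equation}
Fix $\epsilon\in(0,1)$.

\begin{assumption}\label{ass:link}
Model \eqref{eq:model} holds, and $|\tau_{st}|\ge\epsilon|\rho_{st}|$ for all $s\ne t$.
\end{assumption}

\begin{assumption}\label{ass:eig}
$\epsilon I\preceq\Sigma$ and $\log p=o(n^{1/4})$.
\end{assumption}

\begin{remark}\label{rem:link}
Assumption \ref{ass:link} is used for the power of the rank test, and Assumption \ref{ass:eig} for the limits of its competitors. Every Gaussian copula satisfies Assumption \ref{ass:link} for $\epsilon\le2/\pi$, since $\tau_{st}=(2/\pi)\arcsin\rho_{st}$. In general, let $\psi_{s,k}$ be the degree-$k$ Hermite component of $\psi_s(z,z')=\sgn\{f_s(z)-f_s(z')\}$. Then
\[
\tau_{st}=\sum_{k\ge1}\rho_{st}^k\langle\psi_{s,k},\psi_{t,k}\rangle,\qquad\hbox{so that}\qquad|\tau_{st}|\le|\rho_{st}|.
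\]
If all $f_s$ equal one odd function, as in the simulations of \citet{ZhaoWangFeng2026}, only odd $k$ occur. Hence $|\tau_{st}|\ge8\beta^2|\rho_{st}|$, where $\beta=\E\{Z_1F(X_1)\}$ and $F$ is the distribution function of $X_1$. Such non-monotone models are covered whenever $\beta\ne0$.
\end{remark}

\subsection{Null calibration and power}

Let $n\ge4$, $q_n=\max(2,\log n)$ and $\alpha\in(0,1)$. The mixed-norm test rejects, written $\phi_\alpha=1$, if
\begin{equation}\label{eq:test}
\max_{\substack{q\le q_n\\ q\ \mathrm{even}}}\ \max_{b\in\{2,q\}}\frac{T_{q,b}}{2q}>\frac1{\sqrt\alpha}
\qquad\hbox{or}\qquad
\max_{s<t}|\widehat\tau_{st}|>\left\{\frac{2\log(2p^2/\alpha)}{\lfloor n/2\rfloor}\right\}^{1/2}.
\end{equation}
It can be computed in $O(p^2n\log^2n)$ operations. Spreading the level over a growing number of norms follows \citet{KockPreinerstorfer2023}.

\begin{proposition}\label{prop:level}
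For all $n\ge4$, $p\ge2$ and continuous margins, $\Pp_0(\phi_\alpha=1)\le\alpha$.
\end{proposition}

\begin{theorem}\label{thm:power}
Let Assumption \ref{ass:link} hold.
\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item If $\rmax\le1/24$ and $q\le q_n$ is even, then, with $C=C(q,\alpha,\epsilon)$,
\[
\Pp(\phi_\alpha=0)\le C\left(\frac1{n\theta_q^2}+\frac1n\right).
\]
\item If $n\rmax^2/\log p\to\infty$, then $\Pp(\phi_\alpha=1)\to1$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with all U-statistics of fixed order}

The competitors are given the latent sample. A U-statistic of order $q$ is
\[
U=\binom nq^{-1}\sum_{i_1<\cdots<i_q}h(\bm Z_{i_1},\ldots,\bm Z_{i_q}),
\]
where $h:(\R^p)^q\to\R$ is symmetric and square integrable under $\Pp_0$. The kernel may depend on $n$, on the $f_s$ and on $\Sigma$, and there is no limit on the cost of evaluating it. The class contains the U- and V-statistics of order at most $q$. Products of U-statistics are again U-statistics. The power sums of \citet{ZhaoWangFeng2026} for Spearman's $\rho$, Kendall's $\tau$, $D$, $R$ and $\tau^*$ therefore all have fixed order.

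A competitor that knew $\Sigma$ completely would simply look in the right place, so we hide the labels and signs of the variables. Let $\calG$ be the group of $p\times p$ signed permutation matrices. Let $\Pp_g$ be the law of the latent sample when the correlation matrix is $g\Sigma g^\top$, and put $\Pb=|\calG|^{-1}\sum_g\Pp_g$. The separation achieved by $U$ is
\begin{equation}\label{eq:sep}
\sep(U)=\frac{\min_{g\in\calG}(\E_gU-\E_0U)_+}{\max\{\Var_0U,\ \max_{g\in\calG}\Var_gU\}^{1/2}}.
\end{equation}
We set $\sep(U)=0$ if the numerator vanishes or if $h\notin L^2(\Pb)$. The condition $\sep(U)\to\infty$ is the usual Chebyshev criterion for consistency, also called strong separation. If $U$ is unchanged by relabelling and reflecting the variables, the minimum and maximum over $g$ can be dropped.

\begin{theorem}\label{thm:order}
Let Assumption \ref{ass:eig} hold, let $\rmax\le n^{-1/4}$, and fix an even $q\ge2$. There are U-statistics $U_n$ of order $q$ with $\sep(U_n)\to\infty$ if and only if
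\begin{equation}\label{eq:criterion}
n\max\big\{\|A\|_{2,2}^2,\ \|A\|_{q,2}^2,\ \|A\|_{q,q}^2\big\}\to\infty.
\end{equation}
If $n\theta_q^2=O(1)$, then $\sep(U)\le O(n\theta_q^2)+o(1)$ uniformly over all U-statistics of order $q$.
\end{theorem}

In other words, the sample size needed at order $q$ is the smallest of
\[
\frac{p}{\sum_{s\ne t}\rho_{st}^2},\qquad
\frac{p^{1/2+1/q}}{\{\sum_s(\sum_{t\ne s}\rho_{st}^2)^{q/2}\}^{2/q}},\qquad
\frac{p^{2/q}}{(\sum_{s\ne t}\rho_{st}^q)^{2/q}}.
\]
It is attained at order $q$ by a version of \eqref{eq:S} that uses the signs of the latent variables. The rank statistics \eqref{eq:S} attain the same rate without knowledge of the margins, using $2q$ observations in each term.

The next theorem removes the bound on $\rmax$. It also covers two-sided tests, and statistics that are consistent although their moments under the alternative are badly behaved.

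\begin{theorem}\label{thm:complete}
Let Assumptions \ref{ass:link} and \ref{ass:eig} hold. Suppose that U-statistics $U_n$ of some fixed order satisfy one of the following conditions.
\begin{enumerate}[label=(\alph*),leftmargin=0.35in]
\item $\sep(U_n)\to\infty$.
\item $\sup_n\E_0|U_n|^{2+\delta}<\infty$ for some $\delta>0$, and $\min_{g\in\calG}\Pp_g(|U_n|>x)\to1$ for every $x$.
\end{enumerate}
Then $\Pp(\phi_\alpha=1)\to1$ under \eqref{eq:model}, for every $\alpha\in(0,1)$.
\end{theorem}

For a statistic with a standard normal null limit, the second requirement in (b) says that the two-sided test is consistent at every level. Both theorems rest on the following approximation. The likelihood ratio of $\Pb$ may have infinite variance, but functions of $q$ observations cannot distinguish it from a polynomial with bounded moments.

\begin{proposition}\label{prop:surrogate}
Let Assumption \ref{ass:eig} hold, let $\rmax\le n^{-1/4}$, fix an integer $q\ge2$, and suppose that $n\theta_q^2=O(1)$. There are polynomials $\calL_n$ in the latent sample with two properties.
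\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item For each fixed $\gamma\ge2$, $\|\calL_n-1\|_{L^\gamma(\Pp_0)}=O(n\theta_q^2)$.
\item For each fixed $K$ and all large $n$, every $h\in L^2(\Pp_0)\cap L^2(\Pb)$ that depends on at most $q$ observations satisfies
\[
|\Eb h-\E_0(h\calL_n)|\le n^{-K}\big\{\|h\|_{L^2(\Pp_0)}+\|h\|_{L^2(\Pb)}\big\}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Some condition on the smallest eigenvalue is necessary in Theorem \ref{thm:order}. If all correlations equal $-1/(p-1)$ and $n=o(p)$, then $n\theta_q^2\to0$. Yet the indicator that $\sum_s\pm Z_s=0$ for some choice of signs is a kernel of order one that separates perfectly.
\end{remark}

\subsection{Representative examples: blocks, pairs and hubs}

Table \ref{tab:examples} evaluates the three norms when all nonzero correlations equal $\rho$.

\begin{table}[!htbp]
\centering
\caption{Orders of magnitude of the squared norms for fixed even $q$, with $x=k/\sqrt p$.}\label{tab:examples}
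\begin{tabular}{lccc}
\toprule
Pattern & $\|A\|_{2,2}^2$ & $\|A\|_{q,2}^2$ & $\|A\|_{q,q}^2$\\
\midrule
One block of $k\ge2$ variables & $\rho^2x^2$ & $\rho^2x^{1+2/q}$ & $\rho^2x^{4/q}$\\
$k$ disjoint pairs & $\rho^2k/p$ & $\rho^2p^{-1/2}x^{2/q}$ & $\rho^2(k/p)^{2/q}$\\
One variable linked to all others & $\rho^2$ & $\rho^2p^{1/2-1/q}$ & $\rho^2$\\
\bottomrule
\end{tabular}
\end{table}

Under the conditions of Theorem \ref{thm:order}, the $L_q$ norm gives the best rate at order $q$ for disjoint pairs and for blocks with $k\le\sqrt p$. The $L_2$ norm does so for larger blocks. For a block, the mixed norm has the order of the geometric mean of the other two. A block design such as that of \citet{ZhaoWangFeng2026} therefore does not reveal the need for it. A hub does. Statistics that aggregate correlations by variable have been used for hub screening by \citet{HeroRajaratnam2012}.

\begin{proposition}\label{prop:hub}
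Consider the Gaussian copula with $\rho_{1t}=(4p)^{-1/2}$ for $t\ge2$ and no other correlations. Suppose that $p^{1/2+\eta}\le n=o(p)$ for some $\eta>0$. Under this alternative the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item $\Pp(\phi_\alpha=1)\to1$.
\item Let $F_{st}$ be any one function of the ranks in columns $s$ and $t$ that is symmetric in the observations and has null mean zero and variance one. Then $p^{-1}\sum_{t\ge2}F_{1t}\to0$ in probability.
\item If the event $B_t$ depends on columns $1$ and $t$, and $\max_t\Pp_0(B_t)=O(p^{-2})$, then $\Pp(\bigcup_{t\ge2}B_t)\to0$.
\end{enumerate}
\end{proposition}

Here $X_2,\ldots,X_p$ are mutually independent. By (ii) and (iii), the pairs involving $X_1$ have no limiting effect on the standardized power sums or on the maximum. The joint null limit of \citet{ZhaoWangFeng2026} thus persists under this alternative, and the limiting power of their combination equals its limiting size.

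\section{Discussion}\label{sec:discussion}

Under Assumptions \ref{ass:link} and \ref{ass:eig}, no U-statistic of fixed order succeeds, in either sense of Theorem \ref{thm:complete}, against an alternative that the test \eqref{eq:test} misses. This applies equally to other pairwise coefficients, traces of powers of correlation matrices and kernels that search over subsets of variables.

The comparison concerns consistency. It does not identify the best power at the detection threshold. The critical values in \eqref{eq:test} are conservative, and we report no numerical study; since the statistics are distribution-free, they can also be calibrated by simulation. Tests outside the fixed-order class can do better, as scan tests do for small blocks \citep{BerthetRigollet2013}. The trade-off for orders that grow with $n$ remains to be determined, as does the corresponding list of norms for alternatives without a latent Gaussian structure.

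\appendix

\section{Proofs of Proposition \ref{prop:level} and Theorem \ref{thm:power}}\label{app:power}

We first record some elementary bounds. H\"older's inequality, applied to the inner and then the outer sum in \eqref{eq:norm}, shows that $\log\|M\|_{a,b}$ is convex in $(1/a,1/b)$. The three norms in \eqref{eq:theta} correspond to the vertices of the triangle $1/q\le1/a\le1/b\le1/2$. Hence
\begin{equation}\label{eq:interp}
\theta_q=\max_{2\le b\le a\le q}\|A\|_{a,b},\qquad
\theta_m^m\le\theta_q^q\,\theta_\infty^{m-q}\quad(m\ge q).
\end{equation}
For the second bound, apply convexity to each of the three norms with weights $q/m$ and $1-q/m$. Also, $\Sigma^2\preceq\lambda_{\max}(\Sigma)\Sigma$ gives
\begin{equation}\label{eq:rows}
1+\sum_{t\ne s}\rho_{st}^2\le\lambda_{\max}(\Sigma)\le\min\{\|\Sigma\|_F,\ 1+\|A\|_F\}.
\end{equation}

For an array with four indices, define
\[
\|\Gamma\|_{a,b}=\Bigg[\frac1p\sum_{s,s'}\Bigg(\frac1p\sum_{t,t'}|\Gamma_{st,s't'}|^b\Bigg)^{a/b}\Bigg]^{1/a}.
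\]
This norm has the same convexity property. Take $\Gamma_{st,s't'}=\Cov(\widehat\tau^{(1)}_{st},\widehat\tau^{(1)}_{s't'})$, for groups of size $\ell=\lfloor n/a\rfloor$. For even $a$ and $b\in\{2,a\}$, independence of the groups yields
\begin{equation}\label{eq:second}
\E S_{a,b}^2=\|\tau\otimes\tau+\Gamma\|_{a,b}^a\le\big(\|\tau\|_{a,b}^2+\|\Gamma\|_{a,b}\big)^a.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:level}]
Under $H_0$, $\tau=0$. Moreover $\Gamma_{st,s't'}=\sigma_\ell^2$ if $s\ne t$ and $\{s,t\}=\{s',t'\}$, and it is zero otherwise. By \eqref{eq:second},
\[
\E_0S_{q,b}^2=\sigma_\ell^{2q}\{(1-1/p)^{q/b}+(p-1)p^{-q/b}\}\le2\sigma_\ell^{2q}.
\]
The first event in \eqref{eq:test} therefore has probability at most $\sum_{q\ \mathrm{even}}2\alpha/(4q^2)<\alpha/2$. The inequality of \citet{Hoeffding1963},
\begin{equation}\label{eq:hoeffding}
\Pp(|\widehat\tau_{st}-\tau_{st}|>x)\le2\exp(-\lfloor n/2\rfloor x^2/2),
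\end{equation}
bounds the probability of the second event by $\alpha/2$.
\end{proof}

\begin{lemma}\label{lem:cov}
Under \eqref{eq:model} with $\rmax\le1/24$, there is an absolute constant $C$ such that $\|\Gamma\|_{a,b}\le C(1+\|A\|_{2,2}^2)/\ell$ for all $2\le b\le a\le\infty$.
\end{lemma}

\begin{proof}
Put $R_{st}=|\Sigma_{st}|$, so that $R_{ss}=1$. Let $\Omega$ be the sum of three matchings and four stars,
\begin{align*}
\Omega_{st,s't'}={}&R_{st}R_{s't'}+R_{ss'}R_{tt'}+R_{st'}R_{ts'}\\
&+R_{st}R_{ss'}R_{st'}+R_{ts}R_{ts'}R_{tt'}+R_{s's}R_{s't}R_{s't'}+R_{t's}R_{t't}R_{t's'}.
\end{align*}
We first show that $|\Gamma|\le C\Omega/\ell$ entrywise. Let $s\ne t$ and $s'\ne t'$. The covariance formula for U-statistics gives $\Gamma_{st,s't'}=\binom\ell2^{-1}\{2(\ell-2)\zeta_3+\zeta_2\}$, where
\[
\zeta_i=\E\{\psi_s(Z_{1s},Z_{2s})\psi_t(Z_{1t},Z_{2t})\psi_{s'}(Z_{1s'},Z_{is'})\psi_{t'}(Z_{1t'},Z_{it'})\}-\tau_{st}\tau_{s't'}.
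\]
By Remark \ref{rem:link}, $|\tau_{st}\tau_{s't'}|\le R_{st}R_{s't'}$.

Regard the expectation in $\zeta_i$ as a function of the correlations among the at most four distinct columns. Let these correlations be complex numbers of modulus at most $1/12$, and let $B$ be the symmetric matrix with zero diagonal that they form. In operator norm, $\|B\|\le1/4$ and $\|(I+B)^{-1}-I\|\le1/3$. The Gaussian density of a row is thus holomorphic in $B$, with modulus at most $C\exp(-|z|^2/3)$. Since $|\psi_s|\le1$, the expectation is holomorphic and bounded by an absolute constant. By Cauchy's estimates, its Taylor coefficients of total degree $k$ are at most $C\,12^k$.

Each $\psi_s$ has mean zero. So the expectation vanishes when all correlations involving a column that occurs only once are set to zero. Every monomial in the Taylor series must therefore involve every such column. There are three cases.
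\begin{itemize}[leftmargin=0.3in]
\item If the four indices are distinct, each monomial is divisible by a matching or a star, because these are the minimal edge covers of four vertices.
\item If one index is shared, say $s=s'$, each monomial is divisible by $\rho_{tt'}$ or $\rho_{st}\rho_{st'}$. Their absolute values are $R_{ss'}R_{tt'}$ and $R_{st}R_{s't'}$.
\item If both indices are shared, then $\Omega_{st,s't'}\ge1$.
\end{itemize}
Summing the geometric series, with $12\rmax\le1/2$, gives $|\zeta_i|\le C\Omega_{st,s't'}$.

It remains to bound $\Omega$. Put $\omega=\|\Sigma\|_F^2/p=1+\|A\|_{2,2}^2$ and $e_s=\sum_tR_{st}^2$. Then $\sum_se_s=p\omega$, and $e_s\le(p\omega)^{1/2}$ by \eqref{eq:rows}. The squared $(2,2)$ norm of a matching is $\omega^2$, and that of a star is $p^{-2}\sum_se_s^3\le\omega^2$. For fixed $s,s'$, the sum over $t,t'$ of $(R_{ss'}R_{tt'})^2$ is at most $p\omega$. For each of the other six terms, the corresponding sum is at most $(\max_se_s)^2\le p\omega$. So each of the seven terms has $(\infty,2)$ norm at most $\omega^{1/2}$. Each also has $(\infty,\infty)$ norm at most one. By convexity, $\|\Omega\|_{a,b}\le7\omega$.
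\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Choose $(a,b)\in\{(2,2),(q,2),(q,q)\}$ with $\|A\|_{a,b}=\theta_q$. Then $\|\tau\|_{a,b}\ge\epsilon\theta_q$. Since $\ell\ge n/(2q)$ and $\sigma_\ell^2\le2/\ell$, \eqref{eq:second} and Lemma \ref{lem:cov} give
\begin{equation}\label{eq:meanvar}
\E T_{a,b}\ge c(n\theta_q^2)^{a/2},\qquad
\frac{\Var T_{a,b}}{(\E T_{a,b})^2}\le\left\{1+C\left(\frac1{n\theta_q^2}+\frac1n\right)\right\}^a-1.
\end{equation}
In (i) we may assume that $n\theta_q^2$ exceeds a large constant, as the bound is otherwise trivial. Then $\E T_{a,b}$ is at least twice the critical value, and Chebyshev's inequality proves (i). For (ii), apply \eqref{eq:hoeffding} with $x=\epsilon\rmax/2$ to a pair that attains $\rmax$.
\end{proof}

\section{Hermite coefficients of the mixture}\label{app:hermite}

\begin{lemma}\label{lem:graph}
Let $G$ be a loopless multigraph on $[v]$ with $m$ edges and all degrees at least two. Then
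\[
p^{-v/2}\sum_{x_1,\ldots,x_v\in[p]}\ \prod_{\{i,j\}\in G}|A_{x_ix_j}|\le\theta_m^m.
\]
\end{lemma}

\begin{proof}
Number the vertices so that their degrees satisfy $2\le d_1\le\cdots\le d_v\le m$. Let $\mu$ give mass $p^{-1/2}$ to each point of $[p]$, and integrate $x_1,\ldots,x_v$ in this order. At step $i$ exactly $d_i$ factors depend on $x_i$, one for each incident edge. Apply H\"older's inequality to them with all exponents equal to $d_i$. The factor of an edge $\{i,j\}$ with $i<j$ becomes $\|A_{x_j\cdot}\|_{L^{d_i}(\mu)}$ at step $i$, and $\|A\|_{d_j,d_i}$ at step $j$. By \eqref{eq:interp}, this is at most $\theta_m$.
\end{proof}

For an array $k$ of nonnegative integers, let $H_k$ be the corresponding product of orthonormal Hermite polynomials. Write $|k|$ for the sum of the entries and $k!$ for the product of their factorials. Put $c_k=\Eb H_k$.

\begin{lemma}\label{lem:coef}
Consider arrays $k\in\mathbb N_0^{\nu\times p}$. We have $c_k=0$ unless all row and column sums of $k$ are even, and $c_k=0$ if $|k|=2$. For $m\ge2$ and $d\ge1$, summing over all $k$ with $|k|=2m$ and at most $d$ nonzero columns,
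\begin{equation}\label{eq:coef}
\Big(\sum c_k^2\Big)^{1/2}\le4\{\nu\min(m,d)\,\theta_m\}^m.
\end{equation}
\end{lemma}

\begin{proof}
Attach $k_{is}$ legs to the entry $(i,s)$. The diagram formula \citep[Chapter 3]{Janson1997} expresses $\sqrt{k!}\,\E_gH_k$ as a sum over pairings of the legs in which each pair joins two different columns of the same row. A pairing contributes the product of the corresponding entries of $gAg^\top$. Thus the row sums must be even. Averaging over the signs in $g$ shows that the column sums must be even as well. No pairing meets these requirements when $|k|=2$.

Suppose that $|k|=2m$, that the column sums are even, and that $v$ of them are nonzero. Then $v\le m$. Each pairing defines a multigraph on these columns to which Lemma \ref{lem:graph} applies. Its average over $g$ has absolute value at most $p^{v/2}\theta_m^m/(p)_v$. There are at most $(2m-1)!!\le\{(2m)!\}^{1/2}$ pairings, so
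\[
c_k^2\le\frac{(2m)!}{k!}\,\frac{p^v}{(p)_v^2}\,\theta_m^{2m}.
\]
For a given set of $v$ columns, the multinomial theorem gives $\sum_k(2m)!/k!\le(\nu v)^{2m}$. There are $(p)_v/v!$ such sets, and $(p)_v/p^v\ge v!/v^v\ge e^{-v}$. The arrays with exactly $v$ nonzero columns therefore contribute at most $(e^v/v!)(\nu v\theta_m)^{2m}$. Sum over $v\le\min(m,d)$ and use $e^e<16$.
\end{proof}

\section{Proof of Proposition \ref{prop:surrogate}}\label{app:surrogate}

For $0<r<1$, let $\calN_rf(w)=\E f\{rw+(1-r^2)^{1/2}\xi\}$, where $\xi$ is standard Gaussian. Then $\calN_rH_k=r^{|k|}H_k$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=0.5in]
\item Under the standard Gaussian law, $\|\calN_rf\|_{L^{1+r^{-2}}}\le\|f\|_{L^2}$. Consequently $\|f\|_{L^\gamma}\le(\gamma-1)^m\|f\|_{L^2}$ for $\gamma\ge2$, if $f$ is a combination of the $H_k$ with $|k|=2m$ \citep[Chapter 5]{Janson1997}.
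\item For independent centered Hilbert-space-valued $\xi_s$ with $\|\xi_s\|\le M$ and for $m\ge2$, we have $(\E\|\sum_s\xi_s\|^m)^{1/m}\le C_m\{(\sum_s\E\|\xi_s\|^2)^{1/2}+M\}$ \citep{Pinelis1994}.
\item If $B$ is symmetric with operator norm less than one, the likelihood ratio of $\nu$ observations from $N(0,I+B)$ against $N(0,I)$ has null second moment $\det(I-B^2)^{-\nu/2}$.
\end{enumerate}

\subsection*{Construction of $\calL_n$ and proof of (i)}

By \eqref{eq:rows}, $\|A\|_{\infty,2}^2\le p^{-1/2}\|A\|_F=\|A\|_{2,2}=O(n^{-1/2})$. Together with $\rmax\le n^{-1/4}$, this gives $\theta_\infty=O(n^{-1/4})$. Since $\log p=o(n^{1/4})$, we can choose integers $D=D_n$ with
\begin{equation}\label{eq:D}
D\theta_\infty\to0,\qquad D/(\log p+n^{1/8})\to\infty.
\end{equation}
Define $\calL_n=\sum c_kH_k$, summed over all $k\in\mathbb N_0^{n\times p}$ with $|k|\le2D$ and at most $q$ nonzero rows. A nonzero term of degree $2m$ involves at most $\min(m,q)$ rows, because its row sums are even. These rows can be chosen in at most $n^{\min(m,q)}$ ways. By (F1), \eqref{eq:coef} and \eqref{eq:interp},
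\begin{align*}
\|\calL_n-1\|_{L^\gamma(\Pp_0)}
&\le4\sum_{m=2}^Dn^{\min(m,q)/2}(\gamma qm\theta_m)^m\\
&\le C\sum_{m=2}^q(n\theta_q^2)^{m/2}+4(n\theta_q^2)^{q/2}\sum_{m=q+1}^D(\gamma qm)^q(\gamma qD\theta_\infty)^{m-q}.
\end{align*}
The last sum tends to zero by \eqref{eq:D}. This proves (i).

From now on we work with $q$ observations, that is, on $\R^{q\times p}$. Write $h=h_{\le}+h_{>}$, where $h_\le$ is the projection in $L^2(\Pp_0)$ onto polynomials of degree at most $2D$. By construction, $\E_0(h\calL_n)=\Eb h_\le$. To prove (ii) we must bound $\Eb h-\Eb h_\le$.

\subsection*{Removing part of the noise}

Let $r=(1-\epsilon)^{1/4}$ and $A'=A/r^4$. By Assumption \ref{ass:eig}, $I+A'$ is a correlation matrix. Let $W\in\R^{q\times p}$ follow the mixture over $\calG$ built from $A'$, and let $W_s\in\R^q$ be its columns. With an independent standard Gaussian matrix $\xi$,
\begin{equation}\label{eq:coupling}
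Z=r^2W+(1-r^4)^{1/2}\xi\quad\hbox{has law }\Pb.
\end{equation}
Lemma \ref{lem:coef} applies to $c'_k=\E H_k(W)$, with $\theta_m$ replaced by $\theta_m/r^4$.

Fix $d$, and let $F$ be a sum of bounded functions, each depending on at most $d$ columns. For large $n$, (F3) shows that any $d$ columns of $W$ have a square-integrable likelihood ratio. Parseval's identity gives $\E F(W)=\sum_kc_k'\E_0(FH_k)$, where only arrays with at most $d$ nonzero columns occur. By \eqref{eq:coef}, the sum of the corresponding $(c'_k)^2$ is at most $1+16\sum_{m\ge2}(qd\theta_\infty/r^4)^{2m}$. Hence, for large $n$,
\begin{equation}\label{eq:transfer}
|\E F(W)|\le2\|F\|_{L^2(\Pp_0)}.
\end{equation}

Let $\mathcal H$ be the $L^2$ space of $N_q(0,I)$. For $x\in\R^q$, the density of $N_q\{rx,(1-r^2)I\}$ relative to $N_q(0,I)$ is the element $\sum_jr^{|j|}H_j(x)H_j$ of $\mathcal H$. Its average over $\pm x$ is
\[
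u(x)=1+u_0(x),\qquad u_0(x)=\sum_{|j|\in\{2,4,\ldots\}}r^{|j|}H_j(x)H_j.
\]
Mehler's formula gives
\begin{equation}\label{eq:mehler}
\|u(x)\|^2\le(1-r^4)^{-q/2}\exp\{r^2|x|^2/(1+r^2)\}.
\end{equation}
Let $\Pi$ be the orthogonal projection of $\mathcal H^{\otimes p}=L^2(\Pp_0)$ that averages over column permutations. If $f$ is invariant under $\calG$, then $\calN_rf(w)=\langle f,\Pi\bigotimes_su(w_s)\rangle$ for every $w$. Therefore
\begin{equation}\label{eq:Psi}
|\calN_rf(w)|\le\|f\|_{L^2(\Pp_0)}\Psi(w)^{1/2},\qquad
\Psi(w)=\Big\|\Pi\bigotimes_{s}u(w_s)\Big\|^2=\frac{\per[\langle u(w_s),u(w_t)\rangle]}{p!}.
\end{equation}

\begin{lemma}\label{lem:perm}
Suppose in addition that $p\ge\sqrt n$. For each $K$ there is a constant $C$ such that, for large $n$,
\[
\Pp\{\log\Psi(W)>C(\log p+n^{1/8})\}\le n^{-K}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a typical event.} For $x\sim N_q(0,I)$,
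\[
\E u_0(x)=0,\qquad\E\|u_0(x)\|^2\le(1-r^2)^{-q},\qquad\E\{u_0(x)\otimes u_0(x)\}\preceq r^4I.
\]
Fix $\kappa$ with $2<\kappa<(1+r^2)/r^2$, and call $x$ regular if $|x|^2\le\kappa\log p$. By \eqref{eq:mehler} and the Gaussian tail bound, there is $\delta>0$ with the following two properties for large $p$. Regular points satisfy $\|u_0(x)\|^2\le p^{1-\delta}$, and a standard Gaussian point is irregular with probability at most $p^{-1-\delta}$.

Let $N$ be the number of irregular columns and put $y_s=u_0(W_s)\ind\{W_s\hbox{ is regular}\}$. Each $W_s$ is standard Gaussian, so the Cauchy--Schwarz inequality gives $\|\E y_s\|\le Cp^{-1/2}$. Define
\[
V_1=\Big\|\frac1{\sqrt p}\sum_sy_s\Big\|,\quad
V_2=\Big\|\frac1p\sum_s\{y_s\otimes y_s-\E(y_s\otimes y_s)\}\Big\|_{\rm HS},\quad
V_3=\Big|\frac1p\sum_s(\|y_s\|^2-\E\|y_s\|^2)\Big|,
\]
where HS denotes the Hilbert--Schmidt norm. When the columns are independent, (F2) and the bound $\E\|y_s\|^4\le Cp^{1-\delta}$ show that, for each fixed $m$,
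\[
\E_0V_1^{4m}\le C_m,\qquad\E_0V_2^{4m}+\E_0V_3^{4m}\le C_mp^{-2\delta m}.
\]
Also $\E_0\binom Nm^2\le C_mp^{-\delta m}$, because $\binom Nm^2$ is a linear combination of the $\binom Nj$ with $m\le j\le2m$.

Each of $V_1^{2m},V_2^{2m},V_3^{2m}$ and $\binom Nm$ is a sum of bounded functions of at most $2m$ columns. So \eqref{eq:transfer} bounds their expectations under the law of $W$. Take $m$ large, apply Markov's inequality, and recall that $p\ge\sqrt n$. With probability at least $1-n^{-K}$,
\begin{equation}\label{eq:good}
V_1^2\le n^{1/8},\quad V_2\le\epsilon/4,\quad V_3\le1,\quad N<m,\quad\max_s|W_s|^2\le C\log p.
\end{equation}
The last inequality needs only a union bound. We now bound $\Psi$ on the event \eqref{eq:good}.

\emph{Step 2: the permanent.} The projection $\Pi$ is unchanged if one first averages over permutations of the $p'=p-N$ regular columns, and it is a contraction. Let $B$ be the Gram matrix of the vectors $u(W_s)$ of the regular columns. By \eqref{eq:mehler} and \eqref{eq:good},
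\[
\Psi(W)\le\frac{\per B}{p'!}\prod_{s\ \mathrm{irregular}}\|u(W_s)\|^2\le p^C\,\frac{\per B}{p'!}.
\]
The next estimate follows \citet{HanNilesWeed2024}. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $B/p'$, and let $\zeta$ be a circular complex Gaussian vector with covariance $B$. Wick's formula gives $\per B=\E\prod_s|\zeta_s|^2$. By the arithmetic--geometric mean inequality, this is at most $\E(\sum_i\lambda_iE_i)^{p'}$, where the $E_i$ are independent standard exponential variables. Expanding the power yields
\begin{equation}\label{eq:perbound}
\frac{\per B}{p'!}\le\sum_{k_1+k_2+\cdots=p'}\ \prod_i\lambda_i^{k_i}\le\lambda_1^{p'}\prod_{i\ge2}\Big(1-\frac{\lambda_i}{\lambda_1}\Big)^{-1}.
\end{equation}

\emph{Step 3: the eigenvalues.} Put $\bar y=\sum_sy_s/p'$ and $Q=\sum_sy_s\otimes y_s/p'$. By \eqref{eq:good}, $\tr Q\le C$, and for large $n$ the operator norm of $Q$ is at most $(p/p')(r^4+\epsilon/4)\le1-\epsilon/2$.

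Since $\langle u(W_s),u(W_t)\rangle=1+\langle y_s,y_t\rangle$ for regular columns, $B/p'$ is the sum of a rank-one projection and a positive semidefinite matrix with the same nonzero eigenvalues as $Q$. It follows that $\lambda_1\ge1$, $\lambda_2\le1-\epsilon/2$ and $\sum_{i\ge2}\lambda_i\le\tr Q$. The product in \eqref{eq:perbound} is thus at most $\exp(2\tr Q/\epsilon)\le C$.

Finally, $\lambda_1$ is the norm of the operator $\sum_{s\ \mathrm{regular}}u(W_s)\otimes u(W_s)/p'$. At the vector $t+z$, with $t$ a constant and $z\perp1$, its quadratic form is
\[
t^2+2t\langle\bar y,z\rangle+\langle z,Qz\rangle\le t^2(1+2\|\bar y\|^2/\epsilon)+\|z\|^2.
\]
Hence $\lambda_1^{p'}\le\exp(2p'\|\bar y\|^2/\epsilon)\le\exp(4n^{1/8}/\epsilon)$. Substitution in \eqref{eq:perbound} proves the lemma.
\end{proof}

\subsection*{Proof of (ii)}

Averaging $h$ over $\calG$ changes neither $\Eb h$ nor $\Eb h_\le$, and it increases neither norm. We may thus assume that $h$ is invariant. Then $h_>$ and $\calN_rh_>$ are invariant too.

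Suppose first that $p<\sqrt n$. Then $\|A'\|_F^2=O(p/n)\to0$. By (F3), the likelihood ratio of $W$ has $L^2(\Pp_0)$ norm at most two for large $n$. By \eqref{eq:coupling},
\[
|\Eb h-\Eb h_\le|=|\E\calN_{r^2}h_>(W)|\le2r^{4D}\|h\|_{L^2(\Pp_0)},
\]
which is sufficient by \eqref{eq:D}.

Now let $p\ge\sqrt n$. Let $\calE$ be the event $\{\log\Psi(W)\le C(\log p+n^{1/8})\}$, with $C$ chosen so that $\Pp(\calE^c)\le n^{-2K-2}$. By \eqref{eq:coupling},
\begin{equation}\label{eq:three}
\Eb h-\Eb h_\le=\E\{h(Z)\ind_{\calE^c}\}-\E\{\calN_{r^2}h_\le(W)\ind_{\calE^c}\}+\E\{\calN_{r^2}h_>(W)\ind_{\calE}\}.
\end{equation}
The first term has absolute value at most $n^{-K-1}\|h\|_{L^2(\Pb)}$.

For the second term, put $\calL'=\sum_{|k|\le4D}c'_kH_k$, with $k\in\mathbb N_0^{q\times p}$. For each fixed $\gamma\ge2$ and large $n$, (F1), \eqref{eq:coef} and \eqref{eq:D} give
\[
\|\calL'\|_{L^\gamma(\Pp_0)}\le1+4\sum_{m=2}^{2D}(\gamma qm\theta_\infty/r^4)^m\le2.
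\]
The polynomial $(\calN_{r^2}h_\le)^2$ has degree at most $4D$. H\"older's inequality and (F1) now show that
\[
\E\{\calN_{r^2}h_\le(W)\}^2=\E_0\{(\calN_{r^2}h_\le)^2\calL'\}\le2\|\calN_{r^2}h_\le\|^2_{L^{1+r^{-4}}(\Pp_0)}\le2\|h\|_{L^2(\Pp_0)}^2.
\]
So the second term in \eqref{eq:three} has absolute value at most $\sqrt2\,n^{-K-1}\|h\|_{L^2(\Pp_0)}$.

For the third term, apply \eqref{eq:Psi} to $f=\calN_rh_>$, whose norm is at most $r^{2D}\|h\|_{L^2(\Pp_0)}$. On $\calE$, for large $n$,
\[
|\calN_{r^2}h_>(W)|\le r^{2D}\exp\{C(\log p+n^{1/8})\}\|h\|_{L^2(\Pp_0)}\le\exp(-n^{1/8})\|h\|_{L^2(\Pp_0)}
\]
by \eqref{eq:D}. The three bounds prove (ii).\qed

\section{Proofs of Theorems \ref{thm:order} and \ref{thm:complete}}

All preceding results also hold along subsequences.

\begin{proof}[Proof of Theorem \ref{thm:order}]
Suppose that $n\theta_q^2=O(1)$ and $\sep(U)>0$. Averaging the kernel over $\calG$ does not decrease the numerator of \eqref{eq:sep}. By the triangle inequality, it does not increase the denominator. We may therefore assume that $h$ is invariant and that $\E_0h=0$. The law of $h$ is then the same under every $\Pp_g$ and under $\Pb$.

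Write $\Delta=\Eb h$, and let $\sigma$ be the denominator of \eqref{eq:sep}. The variance formula of \citet{Hoeffding1948} implies $\Var U\ge\binom nq^{-1}\Var h$ for any i.i.d.\ sample. Hence $\|h\|_{L^2(\Pp_0)}\le n^{q/2}\sigma$ and $\|h\|_{L^2(\Pb)}\le n^{q/2}\sigma+\Delta$. Apply Proposition \ref{prop:surrogate} with $K=q$ to each term of $U$. This gives
\[
\Delta\le\E_0\{U(\calL_n-1)\}+n^{-q}(2n^{q/2}\sigma+\Delta)\le\{O(n\theta_q^2)+2n^{-q/2}\}\sigma+n^{-q}\Delta,
\]
which proves the last assertion of the theorem. If \eqref{eq:criterion} fails, this assertion applies along a subsequence, so $\sep(U_n)\not\to\infty$.

Conversely, assume \eqref{eq:criterion}, and choose $(a,b)$ as in the proof of Theorem \ref{thm:power}. In $S_{a,b}$, replace each $\widehat\tau^{(j)}_{st}$ with $s\ne t$ by the average of $\sgn(Z_{is})\sgn(Z_{it})$ over group $j$. This average has mean $(2/\pi)\arcsin\rho_{st}$ and null variance $1/\ell$. The proof of Lemma \ref{lem:cov} applies to it, since $\sgn(Z_{is})$ is bounded and has mean zero. As in \eqref{eq:meanvar}, the new statistic has mean at least $c\theta_q^a$, and its variance is negligible relative to its squared mean. Its null mean is zero and its null variance is at most $2\ell^{-a}$. It is also invariant under $\calG$. Averaging it over all orderings of the sample preserves the means and does not increase the variances. The result is a U-statistic of order $a\le q$ whose separation diverges.
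\end{proof}

\begin{lemma}\label{lem:tight}
Let Assumption \ref{ass:eig} hold, with $\rmax\le n^{-1/4}$ and $n\theta_{2q}^2=O(1)$ for a fixed $q\ge1$. If $U_n$ has order $q$ and $\sup_n\E_0|U_n|^{2+\delta}<\infty$ for some $\delta>0$, then $U_n$ is bounded in probability under $\Pb$.
\end{lemma}

\begin{proof}
Let $\calL_n$ be given by Proposition \ref{prop:surrogate} for order $2q$. Consider the null Hoeffding decomposition
\[
U_n=\sum_{j=0}^q\binom qj\binom nj^{-1}\sum_{|I|=j}h_j(\bm Z_I).
\]
The projection onto the component indexed by $I$ is a signed sum of $2^{|I|}$ conditional expectations. So $\|h_j\|_{L^{2+\delta}(\Pp_0)}\le Cn^j$, and therefore $\|h\|_{L^{2+\delta}(\Pp_0)}\le Cn^q$.

Let $M=n^J$ for a large fixed $J$, and let $\widetilde U_n$ be the U-statistic with kernel $h\ind\{|h|\le M\}$. By Markov's inequality, $\pi_n=\Pp_0(|h|>M)\le C(n^q/M)^{2+\delta}$. For $J$ large enough,
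\[
\E_0|\widetilde U_n|^{2+\delta/2}\le\E_0|U_n|^{2+\delta/2}+M^{2+\delta/2}n^q\pi_n=O(1).
\]
Take $K>2J+q$. Proposition \ref{prop:surrogate}, applied to $\ind\{|h|>M\}$, gives
\[
\Pb(U_n\ne\widetilde U_n)\le n^q(C\pi_n^{1/2}+2n^{-K})\to0,
\]
again for $J$ large enough. Finally, $\widetilde U_n^2$ is an average of functions of at most $2q$ observations, each bounded by $M^2$. The same proposition and H\"older's inequality yield
\[
\Eb\widetilde U_n^2\le\E_0(\widetilde U_n^2\calL_n)+2n^{-K}M^2=O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Let $q$ be the order of $U_n$. Along the indices with $\rmax>n^{-1/4}$, we have $n\rmax^2/\log p\to\infty$, and Theorem \ref{thm:power}(ii) applies.

Along the remaining indices, we claim that $n\theta_{2q}^2\to\infty$. Otherwise $n\theta_{2q}^2$ is bounded along a subsequence. In case (a) this contradicts Theorem \ref{thm:order}, because $U_n$ is also a U-statistic of order $2q$. In case (b) it contradicts Lemma \ref{lem:tight}. This proves the claim. For large $n$ we also have $2q\le q_n$ and $\rmax\le1/24$ along these indices, so Theorem \ref{thm:power}(i) completes the proof.
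\end{proof}

\section{Proof of Proposition \ref{prop:hub}}

The first row of $A$ alone gives $\|A\|_{q,2}^2\ge cp^{-1/2-1/q}$. Choose an even $q>1/\eta$. Then $n\theta_q^2\to\infty$, and (i) follows from Theorem \ref{thm:power}(i).

Let $L$ be the likelihood ratio of three distinct columns $1,t,t'$. By (F3),
\[
\chi_n^2:=\E_0(L-1)^2=\{1-1/(2p)\}^{-n}-1\to0.
\]
Every square-integrable function $F$ of these columns satisfies $|\E F-\E_0F|\le\chi_n(\E_0F^2)^{1/2}$. In particular, $\Pp(B_t)\le O(p^{-2})+\chi_nO(p^{-1})$, and a union bound proves (iii).

For (ii), put $F'_t=F_{1t}\ind\{|F_{1t}|\le p^{1/4}\}$. Then $|\E_0F_t'|\le p^{-1/4}$ and $\E|F_{1t}-F'_t|\le p^{-1/4}+\chi_n$. Under $H_0$, the conditional law of $F_{1t}$ given column 1 does not depend on that column, so $F'_t$ and $F'_{t'}$ are independent. It follows that $|\E(F'_tF'_{t'})|\le p^{-1/2}+\chi_n$ for $t\ne t'$. Since $(F'_t)^2\le p^{1/2}$,
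\[
\E\Big(\frac1p\sum_{t\ge2}F'_t\Big)^2\le2p^{-1/2}+\chi_n\to0,
\]
which proves (ii).\qed

\end{document}
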